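\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matH}{\mathbf{H}}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\matS}{\mathbf{S}}
\newcommand{\matY}{\mathbf{Y}}
\newcommand{\matZ}{\mathbf{Z}}
\newcommand{\matLambda}{\bm{\Lambda}}
\newcommand{\vecc}{\mathbf{c}}
\newcommand{\vech}{\mathbf{h}}
\newcommand{\vecp}{\mathbf{p}}
\newcommand{\vecq}{\mathbf{q}}
\newcommand{\vecs}{\mathbf{s}}
\newcommand{\vect}{\mathbf{t}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecy}{\mathbf{y}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\vecxi}{\bm{\xi}}
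\newcommand{\vecpi}{\bm{\pi}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\classNP}{\textsf{NP}}
\DeclareMathOperator{\rank}{rank}

\title{Elementary Proofs for Persuasion in Opinion Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Bayesian persuasion for the Friedkin-Johnsen (FJ) model, a sender uses a public signal to move the equilibrium opinions of $n$ agents into desired ranges. Hoefer, Koglin and Tel proved that, for every monotone function of the set of ranges that are hit, an optimal signaling scheme can be computed in polynomial time if the matrix of preconceptions has constant rank. Without the rank bound, they proved that the expected number of agents in their ranges is \classNP-hard to approximate within $n^{1-\varepsilon}$, for every constant $\varepsilon>0$.

We give elementary proofs of both theorems as stated. For rank $d$, a single vertex argument reduces the problem to an explicit list of posteriors, each supported on at most $d+1$ states. No cell decomposition is needed. For hardness, we reduce directly from \textsc{Partition}, using polynomially many ranges per agent and numbers encoded in binary. This removes the dependence on the inapproximability of \textsc{Independent Set} and on the PCP theorem.
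\end{abstract}

\section{Introduction}

What people say in public depends on their neighbors, and also on what they have been told about the world. The Friedkin-Johnsen (FJ) model~\cite{FJ} describes the first influence, and Bayesian persuasion~\cite{KG} describes the second. Hoefer, Koglin and Tel~\cite{HKT} combined the two. A sender commits to a rule for announcing information about a random state. The agents revise their preconceptions after the announcement, and their public opinions settle into an equilibrium.

For instance, a seller may need each customer's opinion to reach a purchase threshold. More generally, the sender specifies intervals for each agent, and her payoff is a monotone function of the set of intervals that are hit. The main algorithmic theorem of~\cite{HKT} says that such \emph{range-based objectives} can be optimized in polynomial time when the matrix of preconceptions has constant rank. Its counterpart is a tight inapproximability theorem for general matrices. In this paper, we prove both with basic linear algebra.

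\paragraph{Contribution and Outline.}
Section~\ref{sec:model} recalls the model. In Section~\ref{sec:rank}, we prove the constant-rank theorem~\cite[Theorem~2]{HKT}. The original proof factors the matrix, bounds the number of cells of a hyperplane arrangement, and lists the cells by reverse search. It then merges the signals in each cell, closes the cells and accounts for their shared boundaries, and linearizes a nonlinear program. We use none of these steps. We \emph{split} each posterior into vertices of the polytope of posteriors that hit at least the same ranges. For rank $d$, each such vertex solves a square linear system with at most $d+1$ unknowns. The algorithm solves all these systems and mixes the solutions by one LP in standard form. This LP can be larger than the one in~\cite{HKT}, but it has polynomial size for constant $d$.

In Section~\ref{sec:general}, we prove the $n^{1-\varepsilon}$-hardness theorem~\cite[Theorem~5]{HKT}. The original reduction inherits its gap from Zuckerman's theorem on \textsc{Independent Set}~\cite{Zuckerman}, which rests on the PCP theorem~\cite{ALMSS}, H\aa stad's verifier~\cite{Hastad}, and explicit dispersers. Our reduction takes somewhat longer to describe, but it creates the gap itself, using one Vandermonde matrix and one determinant estimate. The only hardness result it needs is that of \textsc{Partition}. The two families of hard instances are incomparable. Ours have fewer than $n^\varepsilon$ states, but many single-point ranges per agent and numbers of polynomial bit length. Those of~\cite{HKT} have $n$ states, small numbers, and the single range $[1/2,1]$. The latter features are not part of the theorem stated there, and we do not recover them.

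The matching $n$-approximation for subadditive objectives and the algorithm for French-DeGroot consensus (Section~\ref{sec:extensions}) follow from the constant-rank theorem, as they do in~\cite{HKT}. We do not revisit the results of that paper on convex objectives or on objectives with few non-zero values.

\paragraph{Related Work.}
The view of a signaling scheme as a decomposition of the prior into posteriors is that of Kamenica and Gentzkow~\cite{KG}. For a constant number of states, Xu~\cite{Xu} solves non-degenerate public persuasion problems through hyperplane arrangements. Closest to our algorithm is the work of Bacchiocchi et al.~\cite[Section~4.2]{BCMRG} on ad auctions. They split posteriors into vertices of polytopes and solve the same kind of LP as we do, and we take this idea from them. Their bound on the number of vertices is exponential in the number of states. We observe that, for range-based objectives, the exponent can be bounded in terms of the rank alone. The reason is the classical principle that extreme distributions under few linear constraints have small support, see, e.g.,~\cite{Winkler}.

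The hardness proof in~\cite{HKT} adapts a construction of Cheng et al.~\cite{Cheng}. Ours belongs to a line of algebraic gap reductions that avoid the PCP theorem. H\aa stad, Phillips and Safra~\cite{HPS} gave one for quadratic equations, with a ratio of the form $n^{1-\varepsilon}$ over the reals. More recent examples are due to Bitansky et al.~\cite{DPP} and Bhattiprolu et al.~\cite{BGR}. Comparing a quadratic form with a product of linear forms goes back to the Hadamard-based verifier of Arora et al.~\cite{ALMSS}. Packing several linear queries into one by means of large weights appears in work of Barta et al.~\cite{BIOW} and in~\cite{DPP}. Our test vectors follow Erd\H{o}s's idea of reducing a curve modulo a prime to obtain small integer points in general position (see~\cite{Roth}). We combine these tools with a determinant argument, which shows that one fixed weight works for all agents and all real posteriors. We are not aware of an earlier PCP-free proof of the hardness theorem.

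\section{Model and Preliminaries}
\label{sec:model}

An \emph{FJ signaling game}~\cite{HKT} has a set $V$ of $n$ agents, a stochastic influence matrix $\matA$, and a diagonal matrix $\matLambda$ of susceptibilities in $[0,1]$. Given preconceptions $\vecs\in[0,1]^n$, public opinions evolve by $\vecz\mapsto(\matI-\matLambda)\vecs+\matLambda\matA\vecz$. As in~\cite{HKT}, we assume convergence to the unique equilibrium $(\matI-\matLambda\matA)^{-1}(\matI-\matLambda)\vecs$.

The preconceptions depend on a state from a set $\Theta$ of size $m$. They form the columns of a matrix $\matS\in[0,1]^{n\times m}$. Let $\Delta$ be the simplex of distributions over $\Theta$, and let $\vecq\in\Delta$ be the prior. We delete states with $q_\theta=0$. The sender commits to a \emph{signaling scheme}, which sends the public signal $\sigma$ with probability $\varphi_{\theta,\sigma}$ in state $\theta$. If a signal induces the posterior $\vecp\in\Delta$, the agents adopt the preconceptions $\matS\vecp$. The equilibrium is then $\matZ\vecp$, where
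\[
\matZ=(\matI-\matLambda\matA)^{-1}(\matI-\matLambda)\matS ,
\qquad\text{so that}\qquad \rank\matZ\le\rank\matS .
\]

\paragraph{Desired Ranges.}
A \emph{range} is a pair $(u,[a,b])$ of an agent and a closed interval. The interval may be a single point, as in~\cite[Example~2]{HKT}. The sender has a set $D$ of $k$ ranges, and $D_u$ denotes those of agent $u$. A posterior $\vecp$ hits the ranges
\[
T(\vecp)=\{(u,[a,b])\in D \mid a\le(\matZ\vecp)_u\le b\}.
\]
A \emph{range-based objective} is given by a monotone function $g:2^D\to\RR_{\ge0}$. The \emph{value} of a scheme is the expectation of $g(T(\vecp))$ over the induced posterior, and the sender maximizes it. The objective $f_{na}$ counts the \emph{satisfied} agents, i.e., those with at least one range hit. An $\alpha$-approximation is a scheme whose value is at least $1/\alpha$ times the optimum. All numbers are rational and encoded in binary, and $g$ is accessed by value queries.

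\paragraph{Preliminaries.}
If a scheme sends signal $\sigma$ with total probability $\mu_\sigma$ and posterior $\vecp_\sigma$, then
\begin{equation}
\label{eq:decomp}
\sum_\sigma\mu_\sigma\vecp_\sigma=\vecq .
\end{equation}
Conversely, any weights $\mu_\sigma\ge0$ and points $\vecp_\sigma\in\Delta$ that satisfy~\eqref{eq:decomp} arise from the scheme $\varphi_{\theta,\sigma}=\mu_\sigma p_{\sigma,\theta}/q_\theta$. We therefore identify schemes with such decompositions~\cite{KG}.

We use two classical results on complexity. A feasible and bounded rational LP in standard form has an optimal basic solution that can be found in polynomial time~\cite{Schrijver}. The problem \textsc{Partition} is \classNP-complete~\cite{Karp}: given a vector $\vecc$ of $N$ positive integers, decide whether $\vecc^\top\vecy=0$ for some $\vecy\in\{-1,1\}^N$.

\section{Range-Based Objectives}

\subsection{Rank of \textbf{S}}
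\label{sec:rank}

\begin{theorem}
\label{thm:rank}
Fix a constant $d$. Given an FJ signaling game with $\rank\matS\le d$ and any range-based objective, an optimal signaling scheme can be found in polynomial time. The scheme uses at most $m$ signals, and each of its posteriors is supported on at most $d+1$ states.
\end{theorem}

\begin{proof}
Each range $(u,[a,b])$ has two \emph{endpoint equations}, $(\matZ\vecv)_u=a$ and $(\matZ\vecv)_u=b$. For every non-empty set $I$ of at most $d+1$ states, set $v_\theta=0$ outside $I$, and form all square systems that consist of $\sum_{\theta\in I}v_\theta=1$ and $|I|-1$ endpoint equations. Let $\calC\subseteq\Delta$ be the set of non-negative solutions of the nonsingular systems. There are at most $m^{d+1}(2k+1)^d$ systems, so $\calC$ can be listed in polynomial time.

We claim that every $\vecp\in\Delta$ is a convex combination of points $\vecv\in\calC$ with $T(\vecv)\supseteq T(\vecp)$. The set
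\[
\calP=\{\vecv\in\Delta \mid a\le(\matZ\vecv)_u\le b\text{ for all }(u,[a,b])\in T(\vecp)\}
\]
is a polytope containing $\vecp$, so it suffices to show that its vertices lie in $\calC$. Let $\vecv$ be a vertex with support $I$. Restrict to the coordinates in $I$ the all-ones row and the rows of the endpoint equations that $\vecv$ satisfies. These rows span $\RR^I$. Otherwise, we could move $\vecv$ slightly in both directions along a non-zero vector of $\RR^I$ orthogonal to them, and stay in $\calP$. Hence, $|I|-1$ of the endpoint rows extend the all-ones row to a basis. They are independent rows of a submatrix of $\matZ$, so $|I|-1\le\rank\matZ\le d$. Thus $\vecv$ solves one of our nonsingular systems, which proves the claim.

Now take any scheme and split each of its posteriors as in the claim. This preserves~\eqref{eq:decomp}, and it does not decrease the value because $g$ is monotone. Therefore, an optimal scheme is given by an optimal solution of
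\begin{equation}
\label{eq:LP}
\text{Max. }\sum_{\vecv\in\calC}\mu_{\vecv}\,g(T(\vecv))
\qquad\text{s.t.}\qquad
\sum_{\vecv\in\calC}\mu_{\vecv}\vecv=\vecq,\qquad \bm{\mu}\ge0 .
\end{equation}
This LP has polynomial size. It is feasible by the claim, and it is bounded because its constraints imply $\sum_{\vecv}\mu_{\vecv}=1$. An optimal basic solution has at most $m$ positive entries.
\end{proof}

\begin{example}\rm
The vendor instance of~\cite[Example~1]{HKT} has two equally likely states and two agents. If $x$ is the posterior probability of high quality, the equilibrium opinions are $0.1+0.8x$ and $0.2+0.6x$. Both agents have the range $[0.6,1]$, and the vendor wants to hit both. Supports of size one give $x\in\{0,1\}$, and the support of size two gives $x\in\{5/8,2/3\}$. LP~\eqref{eq:LP} puts weight $3/4$ on $x=2/3$ and weight $1/4$ on $x=0$. The vendor succeeds with probability $3/4$. \hfill$\blacksquare$
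\end{example}

\subsection{General Case}
\label{sec:general}

We first record the upper bound of~\cite[Theorem~4]{HKT}, with the same deduction as there. An objective is \emph{subadditive} if $g(T\cup T')\le g(T)+g(T')$ for all $T,T'\subseteq D$.

\begin{corollary}
Subadditive range-based objectives admit a polynomial-time $n$-approximation.
\end{corollary}

\begin{proof}
For each agent $u$, maximize the expectation of $g(T(\vecp)\cap D_u)$. This is a game with one agent, whose preconceptions are row $u$ of $\matZ$, so Theorem~\ref{thm:rank} applies with $d=1$. By subadditivity, the $n$ optimal values sum to at least the optimum for $g$. By monotonicity, the scheme that attains the largest of them is an $n$-approximation.
\end{proof}

\begin{theorem}
\label{thm:hard}
Fix a constant $\varepsilon>0$. Computing an $n^{1-\varepsilon}$-approximation for the objective $f_{na}$ is \classNP-hard. This holds even if there are fewer than $n^\varepsilon$ states and the ranges of each agent are disjoint, so that the objective is additive.
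\end{theorem}

In the reduction, a posterior encodes a vector $\vecy$ and a matrix $\matY$ that should equal $\vecy\vecy^\top$. Each agent checks this along one integer vector. The vectors must be small, so that we can list all correct outcomes of a check as ranges. They must also be in general position, in the following sense.

\begin{lemma}
\label{lem:points}
Let $N\ge1$, let $L=8N^3$, and let $n$ be prime. In time polynomial in $N$ and $n$, one can construct $\vech_1,\ldots,\vech_n\in\{0,\ldots,n-1\}^N$ such that every non-zero real polynomial of total degree at most two vanishes at $\vech_u$ for at most $L$ indices $u$.
\end{lemma}

\begin{proof}
Let $e_i=i+3Ni^2$ for $0\le i\le N$. The sums $e_i+e_j$ with $i\le j$ lie in $\{0,\ldots,L\}$. They are distinct, since division by $3N$ with remainder recovers $i^2+j^2$ and $i+j$, and hence $\{i,j\}$. Set
\[
\vech_u=(u^{e_1}\bmod n,\ \ldots,\ u^{e_N}\bmod n)^\top .
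\]
Take any $L+1$ indices $u$. With $\xi_0=1$, the monomials of degree at most two in $\xi_1,\ldots,\xi_N$ are $\xi_i\xi_j$ for $0\le i\le j\le N$. Let $\matM$ be the integer matrix whose row $u$ lists their values at $\vech_u$. Modulo $n$, its entries are $u^{e_i+e_j}$. So its columns reduce to distinct columns of the square Vandermonde matrix $(u^e)_{u,\,0\le e\le L}$, which is invertible modulo $n$. Hence, $\matM$ has full column rank modulo $n$. A minor that is non-zero modulo $n$ is non-zero, so $\matM$ has full column rank over $\RR$. A polynomial of degree at most two that vanishes at the chosen points has its coefficient vector in the kernel of $\matM$, and is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\vecc$ be an instance of \textsc{Partition} with $N$ numbers, and let $L=8N^3$. Let $n$ be the least prime above $(2L)^{\lceil1/\varepsilon\rceil}$, so that $n^\varepsilon>2L$. By Bertrand's postulate, $n$ is polynomial in $N$ and can be found by trial division. The agents are $1,\ldots,n$, with the vectors $\vech_u$ of Lemma~\ref{lem:points}. We set $\matLambda=\bm 0$, so that $\matZ=\matS$.

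\smallskip\noindent\emph{States.}
Consider pairs $(\vecy,\matY)$, where $\vecy\in\RR^N$ and $\matY$ is a symmetric $(N\times N)$-matrix with unit diagonal. Such a pair has $R=N+\binom N2$ free coordinates. For each free coordinate $r$, create two states $(r,+1)$ and $(r,-1)$. This gives $2R\le L<n^\varepsilon$ states, and the prior is uniform. A posterior $\vecp$ \emph{encodes} the pair whose coordinate $r$ is $R\,(p_{r,+1}-p_{r,-1})$. All entries of an encoded pair have absolute value at most $R$.

\smallskip\noindent\emph{Opinions and ranges.}
Let $B=R\,(2N^2n^2+\|\vecc\|_1)$ and $w=(N+1)!\,n^NB+1$. For the pair encoded by $\vecp$, define
\[
F_u(\vecp)=\vech_u^\top\matY\vech_u+w\,\vech_u^\top\vecy+\vecc^\top\vecy .
\]
The preconception of $u$ in state $\theta$ is the value of $F_u$ at the point mass on $\theta$. Since $F_u$ is affine, the opinion of $u$ under any posterior $\vecp$ is $F_u(\vecp)$. The ranges of every agent are the single points
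\[
t^2+wt,\qquad t\in\mathbb Z,\ |t|\le Nn .
\]
They are distinct because $w>2Nn$. All preconceptions and ranges lie in $[-2wB,2wB]$. The affine map $z\mapsto\frac12+\frac{z}{4wB}$ moves them into $[0,1]$, as the model requires, and does not change which ranges are hit. We keep the unscaled values in the analysis. There are $n(2Nn+1)$ ranges and all numbers have polynomial bit length, so the construction takes polynomial time.

\smallskip\noindent\emph{A partition yields value at least $n/2$.}
Let $\vecy\in\{-1,1\}^N$ satisfy $\vecc^\top\vecy=0$, and let $\matY=\vecy\vecy^\top$. Each free coordinate $r$ of this pair has a value $\tau_r\in\{-1,1\}$. Send one signal in the $R$ states $(r,\tau_r)$, and another signal in all other states. The first signal has probability $1/2$, and its posterior $\vecp$ encodes $(\vecy,\matY)$. Then $F_u(\vecp)=t^2+wt$ for the integer $t=\vech_u^\top\vecy$, and $|t|\le Nn$. So all $n$ agents are satisfied.

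\smallskip\noindent\emph{Value above $L$ yields a partition.}
If a scheme has value above $L$, some posterior satisfies a set $U$ of more than $L$ agents. Let $(\vecy,\matY)$ be the pair it encodes. There are integers $t_u$ with $|t_u|\le Nn$ and
\begin{equation}
\label{eq:hit}
\vech_u^\top\matY\vech_u+w\,\vech_u^\top\vecy+\vecc^\top\vecy=t_u^2+wt_u
\qquad\text{for all }u\in U.
\end{equation}
The three terms without $w$ have total absolute value at most $RN^2n^2+R\|\vecc\|_1+N^2n^2\le B$. Hence $|t_u-\vech_u^\top\vecy|\le B/w$.

We first show that the system $\vech_u^\top\vecx=t_u$, $u\in U$, has an exact solution $\vecx\in\RR^N$. Let $\matH$ be its coefficient matrix and $\vect$ its right-hand side. By Lemma~\ref{lem:points} for linear polynomials, $\matH$ has rank $N$. If there is no solution, the integer matrix $(\matH\mid\vect)$ has a non-zero minor of order $N+1$, whose absolute value is at least $1$. Replacing the last column by $\vect-\matH\vecy$ does not change this minor. By the Leibniz formula, its absolute value is then at most $(N+1)!\,n^NB/w<1$, a contradiction.

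Substituting $t_u=\vech_u^\top\vecx$ into~\eqref{eq:hit} shows that the polynomial
\[
\vecxi\ \longmapsto\ \vecxi^\top(\matY-\vecx\vecx^\top)\,\vecxi+w\,\vecxi^\top(\vecy-\vecx)+\vecc^\top\vecy
\]
vanishes at $\vech_u$ for all $u\in U$. By Lemma~\ref{lem:points}, it is zero. The coefficients of $\xi_i^2$ give $x_i^2=1$, the linear coefficients give $\vecy=\vecx$, and the constant term gives $\vecc^\top\vecy=0$. So $\vecy$ solves the \textsc{Partition} instance.

\smallskip
If a partition exists, every $n^{1-\varepsilon}$-approximation has value at least $n^\varepsilon/2>L$. If none exists, every scheme has value at most $L$. The value of a given scheme can be computed in polynomial time, so such an approximation decides \textsc{Partition}.
\end{proof}

\section{Extensions}
\label{sec:extensions}

The proof of Theorem~\ref{thm:rank} uses only that a posterior $\vecp$ leads to the opinions $\matZ\vecp$, for a known rational matrix $\matZ$ of rank at most $d$. It therefore also covers the French-DeGroot model treated in~\cite[Section~5]{HKT}. Here, opinions start at $\matS\vecp$ and evolve by $\vecz\mapsto\matA\vecz$. The process reaches consensus if the powers of $\matA$ converge to $\bm1\vecpi$ for a stochastic row vector $\vecpi$. In this case, $\vecpi$ is the unique solution of $\vecpi\matA=\vecpi$ and $\vecpi\bm1=1$, so it can be computed in polynomial time. The matrix $\matZ=\bm1\vecpi\matS$ has rank at most one, whatever the rank of $\matS$.

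\begin{corollary}
In French-DeGroot instances that reach consensus, every range-based objective has an optimal signaling scheme in which each posterior is supported on at most two states. Such a scheme can be found in polynomial time.
\end{corollary}

\end{document}
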